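# Threshold Networks Can Be Exponentially Smaller than Rectifier Networks, Already in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Srikumar showed that a two-layer network of rectified linear units (ReLUs) can be exponentially smaller than any two-layer threshold network with the same decision boundary. Their example has growing input dimension. We prove an exponential gap in the opposite direction with only three inputs. There are two-layer threshold networks on $\mathbb R^3$ with $O(n)$ units that have equivalent two-layer ReLU networks, the smallest of which has $2^{\Theta(n)}$ units. The lower bound allows errors on a set of measure zero and either rule for breaking ties. We then determine exactly which threshold networks with linearly independent hidden units can be converted to ReLU networks: two output gates have linear cost, two have exponential cost, and no other gate can be converted. Finally, we give a necessary and sufficient condition for compressing an irredundant disjunction of $K$ threshold units into $\lceil\log_2K\rceil$ ReLUs, answering a question of Pan and Srikumar.

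## 1. Introduction

One way to compare two activation functions is to count the units that each needs in order to make the same decisions. Pan and Srikumar (2016) made this comparison for the rectifier $R(t)=\max(0,t)$ and the threshold function. They showed that replacing $n$ ReLUs can take $2^n-1$ threshold units when there are at least $n$ inputs.

The reverse conversion appears cheap, because two ReLUs approximate a threshold unit arbitrarily well. Their lower bound for it is only that $n$ threshold units may need $n$ ReLUs. However, the approximation moves the decision boundary, whereas their exponential bound concerns reproducing it exactly. We hold both conversions to the same standard and ask: *how many ReLUs does it take to reproduce the decisions of a threshold network?* We make three contributions.

1. We prove that the answer can be finite and exponential, with three inputs. In this dimension, conversion from ReLUs to thresholds has polynomial cost.
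2. We decide convertibility for every two-layer threshold network with linearly independent hidden weights. For the example behind Pan and Srikumar's lower bound of $n$, we raise the bound to $2^n-n-1$.
3. We show that their sufficient condition for logarithmic compression is also necessary, up to operations that leave the threshold network's decisions unchanged.

### 1.1 Exact Conversion of Networks: Related Work

The *real-valued* functions of two-layer ReLU networks are well understood. Such a function bends along entire hyperplanes, and its minimal width is essentially the number of these hyperplanes (Dereich and Kassing, 2022; see Lindsey, 2026, for vector outputs). In particular, $\max(0,x_1,x_2)$ is not such a function (Mukherjee and Basu, 2017). A classifier prescribes only the sign of the function, so a lower bound must exclude every function with that sign pattern.

With two hidden layers, ReLU networks represent every continuous piecewise linear function (Brunck et al., 2026), and threshold networks represent every piecewise constant function (Khalife, Cheng and Basu, 2021). The exponential width lower bounds that we know for ReLU networks use targets of growing dimension (Eldan and Shamir, 2016; Safran, 2026) or growing depth (Telgarsky, 2016). Our target has three inputs and one hidden layer.

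Our lower bound passes through discrete tomography. Matoušek, Přívětivý and Škovroň (2008) proved that two distinct finite planar sets with the same X-rays in $k$ suitably generic directions have $2^{\Omega(k/\log k)}$ points. We take the use of generic directions from them, and prove a bound of $2^{\Omega(k)}$ in three dimensions by a different argument. Alon, Bucić and Sauermann (2025) removed a similar logarithmic loss for unit distances in typical norms, where parallel edges have equal length. Our edges have arbitrary lengths.

Three other ingredients have precedents. The counting uses the light-edge principle of Sleator and Tarjan (1983). The upper bound symmetrizes the classical cube construction of sets with equal X-rays. Section 3 uses alternating sums, in the spirit of the arity lower bounds of Koutschan et al. (2023).

## 2. What does a threshold network cost in ReLUs?

A two-layer network has one hidden layer and a threshold output, and its size is the number of hidden units. Weights are arbitrary real numbers. Following Pan and Srikumar, $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=-1$ otherwise. We write $[n]=\{1,\dots,n\}$.

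### 2.1 Threshold networks

A two-layer threshold network computes
$$h(\mathbf x)=\operatorname{sgn}\Big(w_0+\sum_k w_k\operatorname{sgn}(\mathbf v_k\cdot\mathbf x+d_k)\Big).$$
For our running example, take $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^3$, a point $\mathbf o$ and a radius $\delta>0$. Define $n$ slabs and an octahedron by
$$Z_i=\{\mathbf x:0\le\mathbf v_i\cdot\mathbf x\le1\},\qquad Q=\{\mathbf x:\|\mathbf x-\mathbf o\|_1\le\delta\}.$$
Their union is the positive class of the following network, which has $2n+8$ hidden units:
$$h(\mathbf x)=\operatorname{sgn}\Big(-7+8\sum_{i=1}^n\big[\operatorname{sgn}(\mathbf v_i\cdot\mathbf x)+\operatorname{sgn}(1-\mathbf v_i\cdot\mathbf x)\big]+\sum_{\boldsymbol\sigma\in\{\pm1\}^3}\operatorname{sgn}\big(\delta-\boldsymbol\sigma\cdot(\mathbf x-\mathbf o)\big)\Big).\tag{1}$$

### 2.2 Rectifier networks

A two-layer ReLU network outputs $\operatorname{sgn}f$ for a *score* $f$. After rescaling the units,
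$$f(\mathbf x)=w_0+\sum_{k\in\mathcal P}R(a_k(\mathbf x))-\sum_{k\in\mathcal N}R(a_k(\mathbf x)),\qquad a_k(\mathbf x)=\mathbf u_k\cdot\mathbf x+b_k.\tag{2}$$
The units in $\mathcal P$ are called positive and those in $\mathcal N$ negative. Substituting $R(t)=(t+|t|)/2$ and merging terms gives
$$f(\mathbf x)=\text{affine}+\sum_H c_H|a_H(\mathbf x)|,\tag{3}$$
where the hyperplanes $H=\{a_H=0\}$ are distinct and every $c_H\neq0$. We call these hyperplanes the *creases* of $f$. There are at most as many creases as hidden units, and $f$ is not affine on any open set that meets a crease.

We say that the ReLU network is

- *equivalent* to $h$ if $\operatorname{sgn}f=h$ everywhere;
- *almost equivalent* to $h$ if $\operatorname{sgn}f=h$ almost everywhere;
- *weakly equivalent* to $h$ if $\operatorname{sgn}f=h$ almost everywhere or $-\operatorname{sgn}(-f)=h$ almost everywhere.

The last notion lets the network choose which class receives the score zero. Our upper bound uses the strongest notion and our lower bound the weakest.

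**Theorem 1 (Main Theorem).** *For every $n\ge5$ there is a nonzero polynomial $D_n$ in $3n$ variables with the following property. Suppose $D_n(\mathbf v_1,\dots,\mathbf v_n)\ne0$. For almost every $\mathbf o$ outside the slabs and every sufficiently small $\delta>0$:*

1. *Some two-layer ReLU network with at most $12\cdot9^n+3n$ hidden units is equivalent to the network (1).*
2. *Every two-layer ReLU network that is weakly equivalent to (1) has at least $2^{(n-4)/6}$ hidden units.*

The condition holds for almost all $\mathbf v_i$, and also for suitable integer vectors. Each part rests on one lemma. The first supplies a score that vanishes on prescribed hyperplanes and nowhere else.

**Lemma 1.** *For $\mathbf e\in\{0,\pm1\}^m$, let $|\mathbf e|$ be its number of nonzero entries. Put*
$$\Phi_m(\mathbf y)=-\sum_{\mathbf e\in\{0,\pm1\}^m}(-\tfrac12)^{|\mathbf e|}\,|\mathbf e\cdot\mathbf y|.$$

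1. *$\Phi_m$ is a linear combination of $3^m-1$ ReLUs.*
2. *For some $c_m>0$, we have $c_m\min_i|y_i|\le\Phi_m(\mathbf y)\le2^{m-1}\min_i|y_i|$ for all $\mathbf y$.*
3. *If $|u|\le|\mathbf e\cdot\mathbf y|$ for all $\mathbf e\neq\mathbf 0$, then $\Phi_{m+1}(\mathbf y,u)=|u|$.*

*Proof.* For part 1, pair $\mathbf e$ with $-\mathbf e$ and use $|t|=R(t)+R(-t)$.

For part 2, expand
$$\prod_i(1-\cos ty_i)=\sum_{\mathbf e}(-\tfrac12)^{|\mathbf e|}\cos(t\,\mathbf e\cdot\mathbf y).$$
The coefficients sum to zero. Since $\frac2\pi\int_0^\infty(1-\cos tu)\,t^{-2}dt=|u|$, it follows that
$$\Phi_m(\mathbf y)=\frac2\pi\int_0^\infty\prod_{i=1}^m(1-\cos ty_i)\,\frac{dt}{t^2}.$$
Bounding all factors but one by 2 gives the upper bound. The integral is nonnegative, and it is positive when no $y_i$ is zero. Divide $\mathbb R^m$ into finitely many pointed polyhedral cones on which both $\Phi_m$ and $\min_i|y_i|$ are linear. Some $c_m>0$ satisfies the lower bound on their finitely many extreme rays, and hence everywhere.

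For part 3, write
$$\Phi_{m+1}(\mathbf y,u)=\sum_{\mathbf e}(-\tfrac12)^{|\mathbf e|}\Big(\tfrac12|\mathbf e\cdot\mathbf y+u|+\tfrac12|\mathbf e\cdot\mathbf y-u|-|\mathbf e\cdot\mathbf y|\Big).$$
Under the hypothesis, only the term $\mathbf e=\mathbf 0$ survives. ∎

The second lemma concerns finite sets $A\subset\mathbb R^3$. An *$i$-partner* of $\mathbf a\in A$ is a point $\mathbf a'\in A\setminus\{\mathbf a\}$ with $\mathbf a-\mathbf a'\in\mathbb R\mathbf v_i$.

**Lemma 2.** *For every $n$ there is a nonzero polynomial $E_n$ such that the following holds whenever $E_n(\mathbf v_1,\dots,\mathbf v_n)\ne0$. If $A\subset\mathbb R^3$ is finite and nonempty, and each of its points has an $i$-partner for at least $k$ indices $i$, then $|A|\ge2^{k/6}$.*

The supplementary material contains full proofs of Lemma 2 and Theorem 1. The idea of the lower bound is as follows. The octahedron forces at least one crease of the form $\{\mathbf a\cdot\mathbf x=1\}$ that lies in no slab. This crease extends indefinitely and crosses the faces $\{\mathbf v_i\cdot\mathbf x=0\}$ of the slabs. The score is zero on the exposed parts of these faces, so a second crease must cancel the first along the line of crossing. The second crease is an $i$-partner of the first. It in turn needs partners at the other faces, and Lemma 2 shows that only an exponentially large family can meet all these demands.

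**Discussion.** In $\mathbb R^3$, the planes of $N$ ReLUs form $O(N^3)$ cells, and the score is affine on each. Testing the cell and the sign of its affine piece gives an equivalent three-layer threshold network with $O(N^3)$ units. Thus, with three inputs, thresholds can save exponentially many ReLUs but never cost more than a polynomial.

Theorem 1 also separates depths in fixed dimension. Let
$$\Lambda(t)=R(t)-2R(t-\tfrac12)+R(t-1),$$
which equals $\min(t,1-t)$ on $[0,1]$ and zero elsewhere. The score
$$\sum_i\Lambda(\mathbf v_i\cdot\mathbf x)+R(\delta-\|\mathbf x-\mathbf o\|_1)$$
is weakly equivalent to (1), and it uses $3n+8$ ReLUs in two hidden layers. No such gap exists for real-valued functions. A network on $\mathbb R^3$ with two hidden layers has polynomially many linear regions, so if its function has the form (3), it has polynomially many creases.

Finally, replacing each threshold unit of (1) by a steep ramp makes the classification error arbitrarily small under any fixed density. If the density is everywhere positive and $4n+16\le N<2^{(n-4)/6}$, the infimum of the error over networks with $N$ ReLUs is therefore zero, but no network attains it.

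## 3. Converting networks with independent hidden units

We now let the dimension grow. If there are at least as many inputs as hidden units, then almost every choice of hidden weight vectors is linearly independent. In this case the conversion problem has a complete answer.

### 3.1 Converting disjunctions

The first step needs no independence.

**Lemma 3.** *In any dimension, a disjunction of $n$ threshold units is equivalent to a two-layer ReLU network with at most $3^n+n$ hidden units.*

*Proof.* Let $y_i=\mathbf v_i\cdot\mathbf x+d_i$ and $f=2^{n-1}\sum_iR(y_i)-\Phi_n(\mathbf y)$. If some $y_i\ge0$, the upper bound in Lemma 1 gives $f\ge0$. Otherwise $f=-\Phi_n(\mathbf y)<0$. ∎

### 3.2 Converting arbitrary output gates

Delete the hidden units on which the output does not depend, and negate units so that all output weights are positive. This changes the decisions only on a set of measure zero. The output gate is now a monotone Boolean function $\varphi$ of the hidden outputs $s_1,\dots,s_n$, and it depends on all of them.

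**Theorem 2.** *Suppose $n\ge2$ and the hidden weight vectors are linearly independent. The threshold network is almost equivalent to a two-layer ReLU network if and only if, after reordering the units, $\varphi$ appears in the table below. The least number $N$ of ReLUs then satisfies the stated bounds.*

| Output gate $\varphi$ | Number of ReLUs |
|---|---|
| $s_1\wedge\dots\wedge s_n$ | $N\le n$ |
| $s_1\vee(s_2\wedge\dots\wedge s_n)$ | $N\le2n-2$ |
| $s_1\vee\dots\vee s_n$ | $2^n-n-1\le N\le3^n+n$ |
| $s_1\wedge(s_2\vee\dots\vee s_n)$ | $2^{n-1}-n\le N\le3^n+2n$ |

*For every other gate, no two-layer ReLU network is even weakly equivalent.*

The third row is the network for which Pan and Srikumar proved $N\ge n$. The first two rows are cheap because the convention $\operatorname{sgn}(0)=1$ lets the score vanish on an open part of the positive class. If the score must be nonzero almost everywhere, replacing $f(\mathbf x)$ by $-f(-\mathbf x)$ exchanges $\wedge$ and $\vee$, so all four gates require exponentially many ReLUs.

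The proof, given in the supplementary material, first uses the fact that $f(\mathbf x)-f(-\mathbf x)$ is linear near the origin to force $\varphi$ to be a chain of conjunctions and disjunctions. It then excludes a change of connective after the second position. For the disjunction, it shows that every set of at least two coordinates is the support of some ReLU.

## 4. Logarithmic Compression

Pan and Srikumar (2016, Section 3.3) showed that a disjunction of $2^n$ threshold units is equivalent to a network with $n$ ReLUs if the units can be indexed by the sets $S\subseteq[n]$ so that
$$\mathbf v_S=\sum_{k\in S}\mathbf u_k,\qquad d_S=w_0+\sum_{k\in S}b_k.\tag{4}$$
The reason is the identity
$$w_0+\sum_{k=1}^nR(a_k)=\max_{S\subseteq[n]}\Big(w_0+\sum_{k\in S}a_k\Big).\tag{5}$$
They asked for a condition that is also necessary. Any such condition must allow for reordering units, multiplying them by positive constants, and adding units that do not change the disjunction. Nothing else turns out to be needed.

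Call a disjunction *irredundant* if it is nonconstant and deleting any unit changes it.

**Theorem 3.** *Let $h$ be an irredundant disjunction of $K\ge2$ threshold units, in any dimension, and let $n=\lceil\log_2K\rceil$.*

1. *Every two-layer ReLU network equivalent to $h$ has at least $n$ positive units.*
2. *Such a network with $n$ hidden units exists if and only if the units of $h$ can be brought into the form (4) by positive rescaling, reordering, and adding $2^n-K$ units that leave $h$ unchanged.*

The necessity is sharp. For every $n\ge2$, there is an irredundant disjunction of exactly $2^{n-1}$ units that is equivalent to a network with $n$ ReLUs but cannot be brought into the form (4), whatever the number of vectors $\mathbf u_k$. The supplementary material proves both statements. The main observation is that distinct facets of a convex negative class activate distinct sets of *positive* units.

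## 5. Conclusions

For exact classification with one hidden layer, neither activation is uniformly more economical. ReLUs can save exponentially many threshold units in high dimension, and threshold units can save exponentially many ReLUs in dimension three. Among threshold networks with independent hidden units, only four output gates can be converted at all.

Some questions remain. Lemma 2 uses three coordinates, and we do not know whether a bound of $2^{\Omega(n)}$ holds in the plane. We do not bound the number of bits in the weights of Theorem 1, and its lower bound uses all of $\mathbb R^3$. It would be interesting to find the conversion cost for short weights and for bounded domains.

## References

- Alon, N., Bucić, M., and Sauermann, L. Unit and distinct distances in typical norms. *Geometric and Functional Analysis*, 2025.
- Brunck, F., Hertrich, C., Ruess, K., Stade, J., and Yehudayoff, A. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
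- Dereich, S. and Kassing, S. On minimal representations of shallow ReLU networks. *Neural Networks*, 2022.
- Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. *COLT*, 2016.
- Khalife, S., Cheng, H., and Basu, A. Neural networks with linear threshold activations: structure and algorithms. arXiv:2111.08117, 2021.
- Koutschan, C., Moser, B., Ponomarchuk, A., and Schicho, J. Representing piecewise linear functions by functions with small arity. Preprint, 2023.
- Lindsey, K. A. The geometry of limits in ReLU function spaces. arXiv:2610.33779, 2026.
- Matoušek, J., Přívětivý, A., and Škovroň, P. How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics*, 2008.
- Mukherjee, A. and Basu, A. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.
- Pan, X. and Srikumar, V. Expressiveness of rectifier networks. *ICML*, 2016. arXiv:1511.05678.
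- Safran, I. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- Sleator, D. D. and Tarjan, R. E. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.
- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

---

# Supplementary Material

We repeatedly use the following consequences of continuity. Suppose the score $f$ is weakly equivalent to $h$. Then $f\ge0$ on the interior of the positive class and $f\le0$ on the interior of the negative class. Hence $f=0$ at every point in the closure of both interiors. Moreover, $f$ cannot vanish on a nonempty open subset of each of the two classes.

## Proof of Lemma 2

Assume first that the $3n$ coordinates $v_{ic}$, for $i\in[n]$ and $c\in[3]$, are algebraically independent over $\mathbb Q$. They generate a field $F$ that we identify with a field of rational functions.

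**Step 1: Moving the points into $F^3$.** The coordinates of the points of $A$ span a finite-dimensional vector space over $F$. Since $F$ is infinite, some $F$-linear functional on this space is nonzero on every nonzero difference of two of these coordinates. Applied coordinatewise, it is injective on $A$ and sends multiples of $\mathbf v_i$ to multiples of $\mathbf v_i$. We may therefore assume $A\subset F^3$.

Order $\mathbb Z^{3n}$ lexicographically. For a nonzero polynomial $p$, let $\deg p\in\mathbb Z^{3n}$ be the exponent of its leading monomial. Put $\deg(p/q)=\deg p-\deg q$ and $\deg0=-\infty$. For $\alpha,\beta\in F$,
$$\deg(\alpha\beta)=\deg\alpha+\deg\beta,\qquad\deg(\alpha\pm\beta)\le\max(\deg\alpha,\deg\beta).\tag{6}$$
The vectors $\varepsilon_{ic}=\deg v_{ic}$ form the standard basis of $\mathbb Z^{3n}$.

**Step 2: Light levels.** For $\mathbf a\in A$, $c\in[3]$ and $m\in\mathbb Z^{3n}$, define
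$$B_c^{\le}(\mathbf a,m)=\{\mathbf b\in A:\deg(b_c-a_c)\le m\},\qquad B_c^{<}(\mathbf a,m)=\{\mathbf b\in A:\deg(b_c-a_c)<m\}.$$
Call $(c,m)$ *light for* $\mathbf a$ if $|B_c^{\le}(\mathbf a,m)|\ge2|B_c^{<}(\mathbf a,m)|$.

For fixed $\mathbf a$ and $c$, these sets are nested and contain $\mathbf a$, and their size at least doubles at each light level. So at most $3\log_2|A|$ pairs $(c,m)$ are light for $\mathbf a$.

Suppose $\deg(a_c-a'_c)=m$. By (6), the sets $B_c^{<}(\mathbf a,m)$ and $B_c^{<}(\mathbf a',m)$ are disjoint subsets of $B_c^{\le}(\mathbf a,m)=B_c^{\le}(\mathbf a',m)$. Hence $(c,m)$ is light for at least one of $\mathbf a$ and $\mathbf a'$.

**Step 3: Owners.** Let $\mathbf a-\mathbf a'=\lambda\mathbf v_i$ with $\lambda\ne0$. By Step 2, each of the three pairs
$$(c,\ \deg\lambda+\varepsilon_{ic}),\qquad c\in[3],\tag{7}$$
is light for $\mathbf a$ or for $\mathbf a'$. Two of them are therefore light for the same point. Say that $\mathbf a$ *owns* $i$ if, for some $i$-partner $\mathbf a'$, two of the pairs (7) are light for $\mathbf a$.

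Of any two $i$-partners, at least one owns $i$. So if a line parallel to $\mathbf v_i$ contains $r\ge2$ points of $A$, then at least $r-1\ge r/2$ of them own $i$. Summing over lines and indices, there are at least $k|A|/2$ pairs $(\mathbf a,i)$ such that $\mathbf a$ owns $i$.

**Step 4: Each point owns few indices.** Fix $\mathbf a$, and form a multigraph whose vertices are the pairs that are light for $\mathbf a$. For each index $i$ owned by $\mathbf a$, add one edge between two pairs $(c,m)$ and $(c',m')$ that witness the ownership. Along this edge,
$$m-m'=\varepsilon_{ic}-\varepsilon_{ic'},\qquad c\ne c'.$$
For distinct $i$ these differences are linearly independent, so no signed sum of them around a cycle can vanish. The multigraph is thus a forest, and $\mathbf a$ owns at most $3\log_2|A|$ indices.

Together with Step 3, this gives $k/2\le3\log_2|A|$, as required.

**Step 5: The polynomial.** A counterexample to the lemma has $k\le n$ and fewer than $2^{n/6}$ points. By the Tarski–Seidenberg theorem, the set of tuples $(\mathbf v_1,\dots,\mathbf v_n)$ that admit a counterexample is semialgebraic. It contains no algebraically independent tuple, so it has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, which we take as $E_n$. ∎

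## Proof of Theorem 1

Let $D_n$ be the product of $E_n$ and the following polynomials, none of which is identically zero:

- **(G1)** $\det(\mathbf v_i,\mathbf v_j,\mathbf v_k)$, for all distinct $i,j,k$;
- **(G2)** $\det(\mathbf v_i\times\mathbf v_j,\ \mathbf v_k\times\mathbf v_l,\ \mathbf v_p\times\mathbf v_q)$, for all distinct $i,j,k,l,p,q$;
- **(G3)** $\sum_iz_iv_{i1}$, for all nonzero $\mathbf z\in\{-3,\dots,3\}^n$.

**Step 1: The upper bound.** Let $\boldsymbol\ell(\mathbf x)\in\mathbb R^{2n}$ list the functions $\mathbf v_i\cdot\mathbf x$ and $2(\mathbf v_i\cdot\mathbf x-1)$ for $i\in[n]$. For nonzero $\mathbf e\in\{0,\pm1\}^{2n}$, the linear part of $\mathbf e\cdot\boldsymbol\ell$ is $\sum_i(e_{i,1}+2e_{i,2})\mathbf v_i$. Its coefficients are not all zero, so it is nonzero by (G3).

Hence almost every $\mathbf o$ outside the slabs satisfies $\mathbf e\cdot\boldsymbol\ell(\mathbf o)\ne0$ for all $\mathbf e\ne\mathbf 0$. Fix such an $\mathbf o$. Choose $\rho>0$ so that the ball $B=\{\|\mathbf x-\mathbf o\|_1<\rho\}$ misses the slabs and $|\mathbf e\cdot\boldsymbol\ell|\ge\rho$ on $B$ for all $\mathbf e\neq\mathbf 0$.

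Write $\Phi=\Phi_{2n+1}$, and let $c\le C$ be its two constants from Lemma 1(2). Take any $0<\delta<c\rho/(3C)$, so that $Q\subset B$. Define
$$g(\mathbf x)=\frac\delta\rho\,\Phi(\boldsymbol\ell(\mathbf x),\rho)-\sum_{k=1}^3\Phi(\boldsymbol\ell(\mathbf x),x_k-o_k),\qquad f(\mathbf x)=g(\mathbf x)+6C\sum_{i=1}^n\Lambda(\mathbf v_i\cdot\mathbf x).$$
This score uses at most $4\cdot3^{2n+1}+3n=12\cdot 9^n+3n$ ReLUs. Put $\mu=\min_j|\ell_j(\mathbf x)|$. There are three cases.

- Suppose $\mathbf x\in Z_i$. Then $\mu\le2\Lambda(\mathbf v_i\cdot\mathbf x)$ and $g(\mathbf x)\ge-3C\mu$, so $f(\mathbf x)\ge0$.
- Suppose $\mathbf x\in B$. Lemma 1(3) gives $f(\mathbf x)=\delta-\|\mathbf x-\mathbf o\|_1$, which is nonnegative exactly on $Q$.
- Suppose $\mathbf x$ lies outside $B$ and the slabs. Then $\mu>0$ and some $|x_k-o_k|\ge\rho/3$, so
$$f(\mathbf x)=g(\mathbf x)\le\frac{C\delta}\rho\min(\mu,\rho)-c\min(\mu,\rho/3)\le\Big(\frac{C\delta}\rho-\frac c3\Big)\min(\mu,\rho)<0.$$

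Thus $\operatorname{sgn}f=h$ everywhere, which proves part 1.

For part 2, let $f$ now be any score that is weakly equivalent to $h$. Define
$$A=\{\mathbf a\in\mathbb R^3:\ \text{the plane }\{\mathbf a\cdot\mathbf x=1\}\text{ is a crease of }f\text{ and is contained in no slab}\}.$$
The network has at least $|A|$ hidden units.

**Step 2: $A$ is nonempty.** Suppose that every crease meeting $B$ passes through the origin. By (3), $f$ is then affine on the intersection of $B$ with any ray from the origin. Under either tie rule, the predicted label changes at most once along such a segment.

By Fubini's theorem in polar coordinates, there is a ray through the interior of $Q$ on which the prediction agrees with $h$ almost everywhere. Inside $B$, the labels of $h$ along this ray are negative, positive and negative on three consecutive intervals of positive length. This is a contradiction.

So some crease meets $B$ and misses the origin. It is contained in no slab, because $B$ misses the slabs.

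**Step 3: Good indices give partners.** Fix $\mathbf a\in A$, and let $H_i=\{\mathbf v_i\cdot\mathbf x=0\}$. Call $i$ *good* if $\mathbf a$ is not parallel to $\mathbf v_i$ and the line
$$L=H_i\cap\{\mathbf a\cdot\mathbf x=1\}$$
is contained in no slab $Z_j$ with $j\ne i$.

Let $i$ be good. Each $Z_j$ with $j\neq i$ meets $L$ in a bounded set, and so does $Q$. Choose $\mathbf p\in L$ outside these sets and outside every crease that does not contain $L$. Near $\mathbf p$ we have $h(\mathbf x)=\operatorname{sgn}(\mathbf v_i\cdot\mathbf x)$. Hence $f$ vanishes on a neighborhood of $\mathbf p$ within $H_i$.

Suppose the only creases containing $L$ were $\{\mathbf a\cdot\mathbf x=1\}$ and possibly $H_i$. Near $\mathbf p$, the restriction of $f$ to $H_i$ would be an affine function plus a nonzero multiple of $|\mathbf a\cdot\mathbf x-1|$, and such a function does not vanish identically. So $L$ lies in a crease $H'$ that differs from both planes.

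The line $L$ misses the origin, so its linear span is $H_i$. Therefore $H'$ misses the origin, and $H'=\{\mathbf a'\cdot\mathbf x=1\}$ for some $\mathbf a'\ne\mathbf a$. For $j\ne i$, the plane $H'$ is not contained in $Z_j$, because $L$ is not. It is not contained in $Z_i$, because it crosses $H_i$. Thus $\mathbf a'\in A$.

Finally, $\mathbf a-\mathbf a'$ is orthogonal to every point of $L$, and hence to $H_i$. So $\mathbf a'$ is an $i$-partner of $\mathbf a$.

**Step 4: At most four indices are not good.** If the line $L$ for index $i$ lies in $Z_j$, then $\mathbf a$, $\mathbf v_i$ and $\mathbf v_j$ are all orthogonal to its direction, so they are linearly dependent.

Suppose first that $\mathbf a$ is parallel to some $\mathbf v_k$. The plane of $\mathbf a$ is parallel to $Z_k$ and not contained in it, so it misses $Z_k$. If some $i\ne k$ were not good, its line would therefore lie in a slab $Z_j$ with $j\notin\{i,k\}$. This contradicts (G1). So only $k$ fails to be good.

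Now suppose that $\mathbf a$ is parallel to no $\mathbf v_k$. Every index that is not good belongs to a pair $\{i,j\}$ with $\mathbf a\in\operatorname{span}(\mathbf v_i,\mathbf v_j)$. Two distinct such pairs are disjoint, since (G1) gives
$$\operatorname{span}(\mathbf v_i,\mathbf v_j)\cap\operatorname{span}(\mathbf v_i,\mathbf v_k)=\mathbb R\mathbf v_i.$$
Three disjoint pairs would make $\mathbf a\ne\mathbf 0$ orthogonal to three cross products that are independent by (G2). So there are at most two pairs, covering at most four indices.

Every point of the nonempty set $A$ thus has partners for at least $n-4$ indices. Lemma 2 gives $|A|\ge2^{(n-4)/6}$. ∎

## Proof of Theorem 2

After an invertible affine change of coordinates, the hidden units are $s_i=\operatorname{sgn}x_i$. By Fubini's theorem, almost equivalence and weak equivalence are preserved when some coordinates are fixed at almost any values. We may therefore work in $\mathbb R^n$.

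Call a gate *convertible* if it has a weakly equivalent two-layer ReLU network. By the same argument, fixing inputs of a convertible gate gives a convertible gate. Replacing $f(\mathbf x)$ by $-f(-\mathbf x)$ shows that the dual of a convertible gate, with $\wedge$ and $\vee$ exchanged, is also convertible.

**Step 1: The upper bounds.** Lemma 3 handles the third row. Scores for the first two rows are
$$-\sum_{j=1}^nR(-x_j)\qquad\text{and}\qquad\sum_{j=2}^n\big[R(x_1-x_j)-R(-x_j)\big].$$
In the second score, every term is nonnegative if $x_1\ge0$. If $x_1<0$, the $j$th term is zero for $x_j\ge0$ and negative otherwise.

For the fourth row, use
$$f=2^{n-1}\sum_{j=2}^n\big[R(x_j)-R(x_j-x_1)\big]-\Phi_n(\mathbf x),$$
and consider $\mathbf x$ with no zero coordinate. If $x_1<0$, the sum is nonpositive, so $f<0$. If $x_1>0$, the $j$th term equals $\min(x_1,R(x_j))$. By Lemma 1, we then have $f\ge0$ exactly when $x_j>0$ for some $j\ge2$.

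**Step 2: The lower bounds.** Let $f$ be almost equivalent to the disjunction. It is negative almost everywhere on the open negative orthant, and zero on the boundary of that orthant.

Fix $S\subseteq[n]$ with $|S|\ge2$. Consider the face on which $x_i=0$ for $i\in S$ and $x_i<0$ for $i\notin S$. Choose $\mathbf p$ in this face so that every crease through $\mathbf p$ contains the whole face. Such a crease is defined by a linear form in the coordinates of $S$.

Let $\mathbf p'$ be a nearby point of the face. Let $\mathbf y$ be small, negative on $S$ and zero elsewhere, and let $\mathbf y_T$ be $\mathbf y$ with the coordinates outside $T$ set to zero. Then
$$f(\mathbf p'+\mathbf y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(\mathbf p'+\mathbf y_T),$$
because all terms with $T\ne S$ are zero.

The alternating sum annihilates every term of (3) that is affine near $\mathbf p$. It also annihilates every term that does not depend on some coordinate in $S$. The points $\mathbf p'+\mathbf y$ fill an open subset of the negative orthant, so the left side is not identically zero. Hence some crease has a normal vector whose support is exactly $S$.

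There are $2^n-n-1$ choices of $S$, which proves the bound in the third row. Fixing $x_1>0$ reduces the fourth row to a disjunction of $n-1$ units and gives $2^{n-1}-n$.

**Step 3: A convertible gate is a chain.** Let $f$ be weakly equivalent to the network with gate $\varphi$. In (3), the terms whose creases contain the origin are even functions, and the other terms are affine near the origin. So there is a vector $\boldsymbol\lambda$ with
$$f(\mathbf x)-f(-\mathbf x)=\boldsymbol\lambda\cdot\mathbf x\qquad\text{for all small }\mathbf x.$$
For small $\mathbf x$ in the open positive orthant we have $f(\mathbf x)\ge0\ge f(-\mathbf x)$, and the two sides cannot both vanish identically. Thus some $\lambda_i>0$.

Choose a small $\mathbf x$ with $x_i<0$ and all other coordinates positive, such that $\boldsymbol\lambda\cdot\mathbf x<0$. Since $f(\mathbf x)<f(-\mathbf x)$, either $\mathbf x$ is in the negative class or $-\mathbf x$ is in the positive class. By monotonicity, $\varphi=s_i\wedge\psi$ in the first case and $\varphi=s_i\vee\psi$ in the second.

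The gate $\psi$ is a restriction of $\varphi$, so it is convertible, and it depends on all remaining inputs. By induction, after reordering,
$$\varphi=s_1\circ_1\big(s_2\circ_2(\cdots(s_{n-1}\circ_{n-1}s_n))\big),\qquad\circ_j\in\{\wedge,\vee\}.$$
The gates in the table are exactly those with $\circ_2=\dots=\circ_{n-1}$.

**Step 4: Excluding the other chains.** We need the following fact: *a score that vanishes on a nonempty connected open set vanishes on its convex hull.* Indeed, no crease meets the set, so the set lies on one side of each crease. The same is then true of its convex hull, on which the score is therefore affine, and hence zero. The fact also applies to the restriction of a score to a hyperplane.

Suppose $\circ_j\ne\circ_{j+1}$ for some $j\ge2$. Fix all inputs except $s_1,s_j,s_{j+1},s_{j+2}$ at suitable values, and dualize if necessary. After renaming, this gives a convertible gate
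$$s_1\circ\big(s_2\wedge(s_3\vee s_4)\big).$$
Reflect $x_1$ if $\circ=\vee$. The label is now constant for $x_1<0$, and it equals $s_2\wedge(s_3\vee s_4)$ for $x_1>0$. Let $f$ be a weakly equivalent score on $\mathbb R^4$.

Within the hyperplane $x_2=0$, the score vanishes on $\{x_1>0,\ \max(x_3,x_4)>0\}$. By the fact above and continuity, it vanishes there whenever $x_1\ge0$.

Within the hyperplane $x_1=0$, there are two cases. If the constant label is negative, $f$ vanishes on $\{x_2>0,\ \max(x_3,x_4)>0\}$. If it is positive, $f$ vanishes on $\{x_2<0\}\cup\{x_3<0,\ x_4<0\}$. Both sets are connected and open, and both convex hulls contain $\{x_2>0\}$. So $f$ vanishes in this hyperplane whenever $x_2\ge0$.

Consequently, for $x_1,x_2\ge0$ and $\mathbf y\in\mathbb R^2$,
$$f(x_1,x_2,\mathbf y)=f(x_1,x_2,\mathbf y)-f(x_1,0,\mathbf y)-f(0,x_2,\mathbf y)+f(0,0,\mathbf y).$$
For almost every $\mathbf y_0$, each crease through $(0,0,\mathbf y_0)$ contains the whole plane $x_1=x_2=0$. Near such a point, only the creases containing this plane contribute to the right side. Their contribution is a function $G(x_1,x_2)$ that depends on neither $\mathbf y$ nor $\mathbf y_0$.

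Taking $\mathbf y_0$ with positive coordinates shows that $G\ge0$ for small positive $x_1,x_2$. Taking $\mathbf y_0$ with negative coordinates shows that $G\le0$ there. So $f$ vanishes on a nonempty open subset of each class, which is impossible. ∎

## Proof of Theorem 3

Let $\ell_1,\dots,\ell_K$ be the affine functions of the threshold units. The negative class is the nonempty open polyhedron $\{\ell_j<0\text{ for all }j\}$. By irredundancy, the $\ell_j$ define $K$ distinct facets of its closure. Let $f$ be an equivalent score of the form (2).

**Step 1: Counting positive units.** Choose $\mathbf x_j$ in the relative interior of the $j$th facet, on no hyperplane $\{a_k=0\}$ other than possibly the facet's own. On a small half-ball at $\mathbf x_j$ inside the negative class, the sets $S_j\subseteq\mathcal P$ and $T_j\subseteq\mathcal N$ of active units are constant. There $f$ equals
$$f_j=w_0+\sum_{k\in S_j}a_k-\sum_{k\in T_j}a_k.$$
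This affine function vanishes on the facet and is negative on the half-ball. It is therefore a positive multiple of $\ell_j$.

Suppose $S_i=S_j$ with $i\ne j$. By continuity, $\sum_{k\in S_j}a_k(\mathbf x_j)=\sum_{k\in\mathcal P}R(a_k(\mathbf x_j))$. Hence
$$f_i(\mathbf x_j)=w_0+\sum_{k\in\mathcal P}R(a_k(\mathbf x_j))-\sum_{k\in T_i}a_k(\mathbf x_j)\ \ge\ f(\mathbf x_j)=0.$$
But $\ell_i(\mathbf x_j)<0$, because $\mathbf x_j$ lies in the relative interior of a different facet. So the sets $S_j$ are distinct, and $K\le2^{|\mathcal P|}$. This proves part 1.

**Step 2: The characterization.** If the network has only $n$ units, part 1 forces $\mathcal N=\emptyset$. By Step 1, the $2^n$ functions $w_0+\sum_{k\in S}a_k$ include a positive multiple of each $\ell_j$. By (5), their disjunction is $h$. These functions are the required units of the form (4). Conversely, units of the form (4) give an equivalent network with $n$ ReLUs by (5).

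**Step 3: Sharpness.** For $n\ge2$, the score $\sum_{k<n}R(x_k)-R(x_n)$ uses $n$ ReLUs. Its negative class is the open cone
$$U=\Big\{\mathbf x:\ \sum_{k\in S}x_k<x_n\text{ for all }S\subseteq[n-1]\Big\},$$
which has $2^{n-1}$ facets. If this disjunction could be brought into the form (4), it would have an equivalent score $f=w_0+\sum_kR(\mathbf u_k\cdot\mathbf x+b_k)$ with only positive units.

Since $f\le0$ on $\overline U$, every $\mathbf u_k\cdot\mathbf x$ is nonpositive on $\overline U$. Units with $b_k\le0$ therefore vanish there. Along a ray from the origin within a facet, each unit is nonincreasing while $f$ stays zero, so each unit is constant. For a unit with $b_k>0$, this makes $\mathbf u_k$ orthogonal to every facet, and so $\mathbf u_k=\mathbf 0$.

Thus $f$ is constant on $\overline U$. This is impossible, because $f$ is negative in $U$ and zero on its boundary. ∎
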